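\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{^\top}
\newcommand{\cmin}{c_{\min}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LT}{\texttt{LT}}
\newcommand{\CS}{\texttt{CS}}
\newcommand{\GSE}{\texttt{GSE}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Sharp Error Exponents for Fixed-Budget Best-Arm Identification in Generalized Linear Bandits with an Unknown Mean Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-budget best-arm identification in a generalized linear model asks for the arm that maximizes $h(x\T\theta_*)$ after $B$ noisy observations. Existing guarantees need the mean function $h$ to be known. We show that it need not be, and we find the optimal error exponent, including its leading constant in high dimension $d$. Let $\gamma$ be the minimum gap times the minimum slope of $h$, and let $\sigma$ be the noise level. If $h$ is known, the optimal exponent is $(1+o(1))\gamma^2/(2\sigma^2d)$. If $h$ is unknown and $\gamma$ is known up to a factor $d^\alpha$, this exponent is divided by $1+\lfloor2\alpha\rfloor$, for every $\alpha$ other than the jump points. In particular, nothing is lost when $\alpha<1/2$. We also give an algorithm for unknown $h$ whose finite-budget error bound does not depend on the number of arms.
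\end{abstract}

\section{Introduction}

In \emph{fixed-budget best-arm identification} (BAI), a learner spends $B$ pulls on $K$ arms and then names one of them. It is judged by the probability $\delta$ that this arm is not the best \citep{audibert}. \citet{azizi} studied this problem in \emph{generalized linear models} (GLMs), where arm $i$ has features $x_i\in\R^d$ and mean $h(x_i\T\theta_*)$. For their elimination algorithm \GSE, with parameter $\eta$, they state the bound
\begin{equation}\label{eq:gse}
\delta\le2\eta\log_\eta(K)\exp\left(\frac{-B\gamma^2}{8\sigma^2d\log_\eta K}\right),\qquad\gamma=\cmin\dmin .
\end{equation}
Here $\cmin$ is a lower bound on the slope of $h$ and $\dmin$ is the minimum gap.

We write error exponents as $\gamma^2/(2\sigma^2D)$ and call $D$ the \emph{complexity}. The complexity in \eqref{eq:gse} is $4d\log_\eta K$, and a single G-optimal design gives $4d$. Both results use $h$ to estimate $\theta_*$. Yet the best arm does not depend on $h$, which is often chosen only for convenience. We ask what the optimal complexity is, and whether it changes when $h$ is unknown.

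Both questions are answered with one algorithm, which repeatedly challenges its current leader (Section~\ref{sec:lt}). When $h$ is known, the optimal complexity is $d+O(\sqrt d)$ (Section~\ref{sec:known}). Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:unknown}, treats an unknown $h$. It assumes no smoothness, no upper bound on the slope, and nothing about the arm set. If $\gamma$ is known up to a factor $d^\alpha$, the optimal complexity is
\[
(1+o(1))\,(1+\lfloor2\alpha\rfloor)\,d\qquad(2\alpha\notin\{1,2,\dots\}).
\]
A rough guess of $\gamma$ is thus as useful as the whole function $h$, and each further factor $\sqrt d$ of uncertainty adds $d$ to the complexity. These results concern large budgets. In Section~\ref{sec:finite}, we give up the sharp constant and obtain a finite-budget bound that is free of $K$. Section~\ref{sec:related} compares our results with earlier work. All proofs are in the appendices.

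\section{Problem Formulation}\label{sec:setting}

There are $K\ge2$ arms with known features $x_1,\dots,x_K\in\R^d$. A pull of arm $i$ returns $\mu_i+\epsilon$, where $\mu_i=h(x_i\T\theta_*)$. Given the past and the chosen arm, the noise satisfies $\E e^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. The \emph{mean function} $h$ is continuous on a closed interval $I$, possibly $\R$, that contains every $x_i\T\theta_*$. For some $\cmin>0$,
\[
h(s)-h(s')\ge\cmin(s-s')\qquad\text{for all }s\ge s'\text{ in }I .
\]
The linear model is the case $h(s)=s$. Arm $1$ denotes the unique best arm. As in the GLM proof of \citet{azizi}, the gap is measured before $h$ is applied: $\dmin=\min_{j\ne1}(x_1-x_j)\T\theta_*$. We set $\gamma=\cmin\dmin$. Since $\cmin$ may be decreased, any positive lower bound on this product can also serve as $\gamma$.

Let $\vartheta=\cmin\theta_*$ and $u_i=x_i\T\vartheta$. Then
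\begin{equation}\label{eq:model}
|u_i-u_j|\le|\mu_i-\mu_j|\quad\text{for all }i,j,\qquad\quad\mu_1-\mu_j\ge u_1-u_j\ge\gamma\quad\text{for }j\ne1 .
\end{equation}

After at most $B$ pulls, the algorithm returns an arm $\zeta$, and $\delta=\Pr(\zeta\ne1)$. It \emph{attains complexity} $D$ on a class of instances if, on each instance in the class,
\[
\limsup_{B\to\infty}\frac1B\log\delta\le-\frac{\gamma^2}{2\sigma^2D}.
\]

Logarithms are natural unless a base is shown. A \emph{design} is a probability vector, $e_i$ is the $i$-th standard basis vector, and $\|x\|_V^2=x\T Vx$. We use the following consequence of the theorem of \citet{kw}. Any finite family $z_i\in\R^p$ has a \emph{G-optimal design} $\pi$, which satisfies
\begin{equation}\label{eq:kw}
(z_i\T\beta)^2\le p\sum\nolimits_j\pi_j(z_j\T\beta)^2\qquad\text{for all $i$ and all }\beta\in\R^p .
\end{equation}
If the family spans $\R^p$, these designs are exactly the maximizers of $\det V$, where $V=\sum_j\pi_jz_jz_j\T$, and \eqref{eq:kw} reads $\|z_i\|^2_{V^{-1}}\le p$.

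\section{Leader Tracking}\label{sec:lt}

\emph{Leader Tracking} (\LT, Algorithm~\ref{alg:lt}) maintains an estimate $m\in\R^K$ of the means. Its \emph{leader} $a(m)$ is a maximizer of $m_i$, with ties broken in a fixed way. The estimate is not required to follow a GLM. The structure enters only through a \emph{rule}, which assigns a design $\lambda(m)$ to every $m$. We call a rule \emph{$D$-separating} for an instance if
\begin{equation}\label{eq:sep}
a(m)\ne1\quad\Longrightarrow\quad\sum\nolimits_i\lambda_i(m)(\mu_i-m_i)^2\ge\gamma^2/D\qquad\text{for all }m\in\R^K .
\end{equation}
In words, a wrong leader forces visible prediction errors on the arms that the rule samples. The algorithm has three steps.

\noindent\textbf{Tracking:} In each stage, \LT{} samples according to $\lambda(m)$ and moves $m$ slightly toward the observations.

\noindent\textbf{Shortlisting:} It keeps the $k\approx\sqrt{D/2}$ most frequent leaders. The best arm is lost only if the leader was wrong in almost every stage. A majority vote would lose a factor of two at this point.

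\noindent\textbf{Comparison:} It samples the shortlist uniformly, using an $O(D^{-1/2})$ fraction of the budget.

\begin{algorithm}[ht]
\caption{\LT: Leader Tracking}\label{alg:lt}
\textbf{Input}: budget $B$, rule $\lambda(\cdot)$, parameter $D$\\
\textbf{Initialization}: $k\gets\lceil\sqrt{D/2}\rceil$, \ $D'\gets D(1+1/k)+2k$, \ $n\gets\lceil B^{1/4}\rceil$,\\
$\eta\gets B^{-1/2}$, \ $T\gets\lfloor B(1-2k/D')/(n+K)\rfloor$, \ $m_1\gets0\in\R^K$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Pull each arm $i$ exactly $N_{t,i}=\lceil n\lambda_i(m_t)\rceil$ times, with total reward $Y_{t,i}$
\STATE $m_{t+1,i}\gets m_{t,i}+\eta(Y_{t,i}-N_{t,i}m_{t,i})$ for every $i$
\ENDFOR
\STATE Shortlist the $\min(k,K)$ arms that occur most often in $a(m_1),\dots,a(m_T)$
\STATE Pull each shortlisted arm $\lfloor2B/D'\rfloor$ more times
\STATE \textbf{Output}: the arm with the largest average over these new pulls
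\end{algorithmic}
\end{algorithm}

\section{Known Mean Function}\label{sec:known}

We first assume that $h$ and $I$ are known. This case is the benchmark for the next section. Given $m$, let $\bar m_i$ be the point of $h(I)$ closest to $m_i$, and let $v_i=h^{-1}(\bar m_i)$. Let $\pi$ be a G-optimal design for the augmented features $(x_i,v_i)\in\R^{d+1}$. We use the rule
\begin{equation}\label{eq:knownrule}
\lambda(m)=\frac{\sqrt{d+1}\,\pi+e_{a(m)}}{\sqrt{d+1}+1},\qquad D=(\sqrt{d+1}+1)^2 .
\end{equation}
It needs neither $\gamma$ nor $\sigma$.

\subsection{Analysis}

\begin{theorem}\label{thm:known}
On every instance, \LT{} with the rule \eqref{eq:knownrule} satisfies
\[
\delta\le\exp\left(\frac{-B\gamma^2}{2\sigma^2(\sqrt d+3)^2}+O(B^{3/4})\right).
\]
For $d\ge2$, no algorithm attains a complexity below $d-1$ on the linear instances with arms $e_1,\dots,e_d$.
\end{theorem}

Here and below, the constant in $O(B^{3/4})$ depends on $K$, $D$, $\sigma$, $\gamma$, and $\|\mu\|$. For large $d$, the exponent is $(4-o(1))\log_\eta K$ times the one in \eqref{eq:gse}, and it is optimal up to a factor $1+O(d^{-1/2})$.

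\subsection{Proof Sketch}

The squared prediction errors of \LT{} add up to more than $q$ with probability at most about $e^{-q/(2\sigma^2)}$. Under a separating rule, each stage with a wrong leader contributes to this sum.

\begin{lemma}\label{lem:track}
If the rule is $D$-separating, then \LT{} satisfies
$\delta\le\exp\Big(\frac{-B\gamma^2}{2\sigma^2(\sqrt D+\sqrt2)^2}+O(B^{3/4})\Big)$.
\end{lemma}

The rule \eqref{eq:knownrule} is separating because the errors $x_i\T\theta_*-v_i$ are linear in the augmented features. Our lower bounds come from a standard change of measure, in the following form.

\begin{lemma}\label{lem:change}
Consider $N\ge2$ instances on the same arm set, with $\mathcal N(0,\sigma^2)$ noise, mean vectors $\mu^s$, parameters $\gamma_s$, and pairwise distinct best arms. Suppose that some $m\in\R^K$ and $C>0$ satisfy $\sum_{s=1}^N(\mu_i^s-m_i)^2/\gamma_s^2\le C$ for every arm $i$. Then no algorithm attains a complexity below $(N-1)/C$ on these instances.
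\end{lemma}

Appendix~\ref{app:known} proves both lemmas and Theorem~\ref{thm:known}.

\section{Unknown Mean Function}\label{sec:unknown}

Now $h$, $I$, and $\cmin$ are unknown. The learner is told only that $\gamma\in[\gamma_-,\Gamma\gamma_-]$, for some $\gamma_->0$ and $\Gamma\ge1$. A known lower bound on $\cmin\dmin$ corresponds to $\Gamma=1$.

Let $D_*(d,\Gamma)$ be the infimum of all $D$ with the following property: for every finite arm set in $\R^d$, every $\sigma$, and every $\gamma_-$, some algorithm attains complexity $D$ on the instances with $\gamma\in[\gamma_-,\Gamma\gamma_-]$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Fix $\alpha\ge0$ with $2\alpha\notin\{1,2,\dots\}$. As $d\to\infty$,
\begin{equation}\label{eq:stair}
D_*(d,d^\alpha)=(1+o(1))\,(1+\lfloor2\alpha\rfloor)\,d .
\end{equation}
Moreover, there are universal constants $c,C>0$ such that, for all $d\ge3$ and $\Gamma\ge1$,
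\begin{equation}\label{eq:order}
c\,d\left(1+\frac{\log\Gamma}{\log d}\right)\le D_*(d,\Gamma)\le C\,d\left(1+\frac{\log\Gamma}{\log d}\right).
\end{equation}
Both upper bounds are attained by \LT, which does not use $\sigma$.
\end{theorem}

For $\alpha<1/2$, \LT{} matches to first order the best algorithm that knows $h$, even one that knows that the model is linear. Some information about $\gamma$ is needed for this. Without it, Lemma~\ref{lem:levels} below gives arm sets in $\R^3$, with arbitrarily large $K$, on which the complexity is $\Omega(K)$. Theorem~\ref{thm:known} needs no such information. So the cost appears only when $h$ and the scale of $\gamma$ are \emph{both} unknown.

\subsection{Proof Sketch}

The upper bound never estimates $h$. We put the arms into bins of width about $\gamma/\sqrt d$ according to $m$. If $m$ is accurate, then by \eqref{eq:model}, $u$ is almost constant in each bin. One $d$-dimensional design checks this for all bins together. It refutes $m$ unless the best arm is geometrically isolated in its bin. Each bin has few isolated arms, and we sample them directly. This is cheap because an arm far below the leader can be best only if $m$ makes a large error.

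\begin{lemma}\label{lem:bins}
Let $0<\gamma_0\le\gamma_1$ and let $L\ge2$ be an integer. There is a rule, depending only on the arms and on $\gamma_0,\gamma_1,L$, that is $D_1$-separating for every instance with $\gamma\in[\gamma_0,\gamma_1]$, where
\[
D_1=\Big(\frac{L+1}{L-1}\Big)^2d+4L+2L(L+1)\frac{\gamma_1}{\gamma_0}\sqrt d .
\]
\end{lemma}

One rule thus covers a ratio $\gamma_1/\gamma_0=o(\sqrt d)$ at cost $(1+o(1))d$. Wider ranges are covered by averaging several rules.

The lower bound uses $J$ layers of $d-1$ arms, each layer at its own scale. All layers span the same directions, so with a known $h$, sampling the coarsest layer would test all of them. We use mutually incoherent bases in consecutive layers. Promoting an arm then perturbs each arm of the next coarser layer by only about $1/\sqrt d$ of the change. Once the scales are $\sqrt d$ apart, a small deformation of $h$ hides this perturbation, and each layer needs its own budget.

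\begin{lemma}\label{lem:levels}
Let $d\ge3$, $J\ge1$, and $L\ge5$ be integers, and let $\Gamma\ge(6L^3\sqrt d)^{J-1}$. For every $\gamma_->0$, there is a set of $(d-1)J+1$ arms in $\R^d$ on which no algorithm attains a complexity below
\[
\big((d-1)J-1\big)\,(1-L^{-2})\Big(\frac{L-1}{L+3}\Big)^2
\]
on the instances with $\gamma\in[\gamma_-,\Gamma\gamma_-]$. This holds even if all slopes of $h$ lie in $[\frac L{L+1},\frac L{L-1}]$.
\end{lemma}

Appendix~\ref{app:unknown} proves both lemmas and Theorem~\ref{thm:main}.

\section{Finite Budgets and Many Arms}\label{sec:finite}

The remainder term of \LT{} grows with $K$. We now remove this dependence, still without knowing $h$. The learner is given $\sigma$, a valid $\gamma$, and a number $R\ge\max_{i,j}|\mu_i-\mu_j|$. Only the differences $x_i-x_j$ are used. After restricting to their span, which can only decrease $d$, we assume that they span $\R^d$.

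\emph{Collision Search} (\CS, Algorithm~\ref{alg:cs}) collects pairs of arms with almost equal means. By \eqref{eq:model}, their differences are almost orthogonal to $\vartheta$. It relies on the following subroutine.

\begin{lemma}\label{lem:probe}
Let $0<\eps\le\gamma$. There is a procedure \textsc{Probe} that takes an ordering of the arms, makes at most $n_0=O(\sigma^2/\eps^2+(R/\eps)^{4/3})$ pulls, and returns a vote $v$ and a vector $y$. The vector is either $0$ or $x_i-x_j$ for a reported pair $i\ne j$. Conditionally on the past:
\begin{enumerate}
\item[(i)] with probability at least $0.99$, either $v=1$ or a pair is reported whose two arms precede arm $1$ in the ordering;
\item[(ii)] $\E\exp\big((y\T\vartheta)^2/\eps^2\big)\le e^5$.
\end{enumerate}
The constant in $n_0$ is universal.
\end{lemma}

\begin{algorithm}[ht]
\caption{\CS: Collision Search}\label{alg:cs}
\textbf{Input}: $B,\sigma,\gamma,R$\\
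\textbf{Initialization}: $\eps\gets\gamma/(40\sqrt d)$, \ $\rho\gets24d/(24d+1)$, \ $T\gets\lfloor B/n_0\rfloor$,\\
$W_1\gets(\eps/R)^2V$, where $V$ is the matrix of a G-optimal design on $\{x_i-x_j\}_{i,j}$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Order the arms by decreasing \emph{isolation} $\iota_t(i)=\min_{j\ne i}\|x_i-x_j\|_{W_t^{-1}}$
\STATE Run \textsc{Probe} on this ordering to obtain $(v_t,y_t)$
\STATE $W_{t+1}\gets\rho W_t+y_ty_t\T$
\ENDFOR
\STATE \textbf{Output}: a most frequent arm among $v_1,\dots,v_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
Let $H=\sigma^2d/\gamma^2+(R\sqrt d/\gamma)^{4/3}$. There is a universal constant $C$ such that \CS{} satisfies
\[
\delta\le2\exp\left(\frac{-B}{CH}\right)\qquad\text{whenever}\qquad B\ge CHd\log\frac{2dR}\gamma .
\]
\end{theorem}

If $R\le\sigma$, then $H\le2\sigma^2d/\gamma^2$, so the exponent has the optimal order. This covers rewards in $[0,1]$, with $R=\sigma=1$. The constant $C$ is large and we have not tried to reduce it. Knowledge of $\gamma$ can be traded for a logarithm.

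\begin{cor}\label{cor:free}
Let $R\le\sigma$ and $J=\lceil\log_2B\rceil$. There are a universal constant $C$ and an algorithm, using neither $h$ nor $\gamma$, such that
\[
\delta\le(J+2)\exp\left(\frac{-B\gamma^2}{C\sigma^2dJ}\right)\qquad\text{whenever}\qquad B\ge C\max(J,1)\frac{\sigma^2d^2}{\gamma^2}\log\frac{2d\sigma}\gamma .
\]
\end{cor}

The proofs are in Appendix~\ref{app:finite}. The idea is that $\vartheta\T W_t\vartheta$ is usually small, which makes the best arm isolated. A pair of arms that are even more isolated increases $\det W_t$ by a constant factor, and this cannot happen often.

\section{Related Work}\label{sec:related}

The closest work is \citet{azizi}. Taken literally, \eqref{eq:gse} is informative at budgets of order $\sigma^2d/\gamma^2$, up to logarithms, whereas Theorem~\ref{thm:finite} needs another factor of $d$. However, \eqref{eq:gse} can fail at such budgets for nonlinear $h$. Its proof treats a noise-dependent Hessian as fixed, and Appendix~\ref{app:gse} gives a counterexample. The example does not concern their linear result.

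Removing $\log K$ from the exponent is not new when $h$ is known. \citet{xiong} prove $\delta\le K\exp(-B\dmin^2/(12d))$ for a static G-optimal design in linear models, with means and noise in $[-1,1]$. \citet{maynard} refine the dependence on the arm set in a non-stationary model. In GLMs, the same design and the usual ellipsoidal bound for the maximum likelihood estimate \citep{filippi,li17} give complexity $4d$. Theorems~\ref{thm:known} and~\ref{thm:main} reduce this to the optimal $(1+o(1))d$, the latter without using $h$.

\texttt{Peace} \citep{katz} and \texttt{OD-LinBAI} \citep{yang} have instance-dependent guarantees in linear models. The reduction of \citet{fc2fb} turns fixed-confidence algorithms, such as the logistic one of \citet{jun}, into fixed-budget algorithms at a logarithmic cost. These bounds can be better than ours on favorable instances, since ours are worst-case given $(d,\gamma)$. All of them need $h$, and all lose logarithmic factors in the worst case.

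Unknown mean functions appear in \emph{single-index bandits}, where the objective has been cumulative regret \citep{kang,dey}. For instance, \citet{kang} draw the arms independently from a density whose score function is used for estimation. Our arm set is fixed and arbitrary. We know of no published fixed-budget error exponent for this model.

Several of our tools come from elsewhere. Condition \eqref{eq:sep} is a structured version of the one-shot game of \citet{kth}. For unstructured bandits, \citet{kjh} show that its value is attainable within a factor of two. Pairing such a game with online estimation follows \citet{foster}, and the energy inequality in Lemma~\ref{lem:track} is the classical analysis of least mean squares \citep{clw}. That points with similar responses reveal directions orthogonal to the index is the idea behind contour regression \citep{lzc}. The discounted determinant argument is in the style of \citet{russac}. \citet{cl} showed that not knowing the difficulty of an instance has a price in fixed-budget BAI. Our main new ingredients are the binned design of Lemma~\ref{lem:bins}, the matching construction of Lemma~\ref{lem:levels}, and the search for collisions among isolated arms.

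\section{Conclusions}

We determined, to first order in the dimension, the optimal fixed-budget error exponent in GLMs with and without knowledge of the mean function. Not knowing it is free as long as $\gamma$ is known within a factor $d^\alpha$ with $\alpha<1/2$. Beyond that, the complexity grows in steps of $d$. Three questions remain open here: the constant at the jump points, the smallest budget at which the sharp constant takes effect, and whether the $d^2$ budget requirement of Theorem~\ref{thm:finite} can be lowered for moderate $K$ under our assumptions.

\appendix

\section{Known Mean Function Proofs}\label{app:known}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Each stage makes at most $n'=n+K$ pulls, so the budget is respected. The choice of $k$ gives $D'\le D+2\sqrt{2D}+2=(\sqrt D+\sqrt2)^2$. It therefore suffices to prove the bound with $D'$, and we may assume that $B$ is large.

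Let $r_t=\mu-m_t$, let $N_t$ be the diagonal matrix of the counts $N_{t,i}$, and let $z_{t,i}=Y_{t,i}-N_{t,i}\mu_i$. Define
\[
Q=\sum_{t=1}^Tr_t\T N_tr_t,\qquad M=-\sum_{t=1}^Tr_t\T z_t,\qquad Z=\sum_{t=1}^T\|z_t\|^2,\qquad\kappa=\eta n' .
\]
We have $r_{t+1}=r_t-\eta(N_tr_t+z_t)$ and $\|N_tr_t\|^2\le n'r_t\T N_tr_t$. Hence
\[
\|r_{t+1}\|^2\le\|r_t\|^2-2\eta\,r_t\T N_tr_t-2\eta\,r_t\T z_t+2\eta^2\big(n'r_t\T N_tr_t+\|z_t\|^2\big).
\]
Summing over $t$ gives
\begin{equation}\label{eq:energy}
(1-\kappa)Q\le\frac{\|\mu\|^2}{2\eta}+M+\eta Z .
\end{equation}

Fix $s>0$. Both $r_t$ and $N_t$ are determined before stage $t$, so $\E\exp(M/\sigma^2-Q/(2\sigma^2))\le1$. Thus $M\le Q/2+\sigma^2s$ with probability at least $1-e^{-s}$.

If $X$ is $\nu^2$-sub-Gaussian, averaging $\E e^{\lambda X}\le e^{\lambda^2\nu^2/2}$ over $\lambda\sim\mathcal N(0,1/(2\nu^2))$ gives $\E e^{X^2/(4\nu^2)}\le\sqrt2$. Given the earlier stages, $z_{t,i}$ is $N_{t,i}\sigma^2$-sub-Gaussian. The weights $N_{t,i}/n'$ sum to at most one, so Jensen's inequality bounds the conditional mean of $\exp(\|z_t\|^2/(4\sigma^2n'))$ by $\sqrt2$. Thus $Z\le4\sigma^2n'(s+T)$ with probability at least $1-e^{-s}$.

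Substituting both bounds into \eqref{eq:energy} shows that, with probability at least $1-2e^{-s}$,
\[
(1-2\kappa)Q\le\|\mu\|^2/\eta+2\sigma^2(1+4\kappa)s+8\sigma^2\kappa T .
\]
Here $\kappa=O(B^{-1/4})$ and $\kappa T\le1/\eta=\sqrt B$. So for any $q=O(B)$,
\begin{equation}\label{eq:tail}
\Pr(Q\ge q)\le\exp\big(-q/(2\sigma^2)+O(B^{3/4})\big).
\end{equation}

If arm $1$ is not shortlisted, then $k$ other arms led at least as often, so it led in at most $T/(k+1)$ stages. Since $N_{t,i}\ge n\lambda_i(m_t)$ and $Tn=BD(1+1/k)/D'-O(B^{3/4})$, condition \eqref{eq:sep} gives
\[
Q\ge\frac k{k+1}\,Tn\,\frac{\gamma^2}D=\frac{B\gamma^2}{D'}-O(B^{3/4}).
\]
By \eqref{eq:tail}, this has probability at most $\exp(-B\gamma^2/(2\sigma^2D')+O(B^{3/4}))$. If arm $1$ is shortlisted, then by \eqref{eq:model} it loses the comparison with probability at most $k\exp(-\lfloor2B/D'\rfloor\gamma^2/(4\sigma^2))$. This has the same exponent.
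\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Fix an algorithm and a budget $B$. Let $P_0$ be the law of the interaction with means $m$ and $\mathcal N(0,\sigma^2)$ noise, and let $P_s$ be its law in instance $s$. Let $n_i$ be the number of pulls of arm $i$, and set
\[
Q_s=\sum_i\frac{n_i(\mu_i^s-m_i)^2}{\sigma^2},\qquad q_s=\frac{CB\gamma_s^2}{(N-1)\sigma^2}.
\]
Let $E_s$ be the event that $\zeta$ is wrong for instance $s$ and $Q_s\le q_s$. We always have $\sum_sQ_s/q_s\le N-1$, and $\zeta$ is wrong for at least $N-1$ instances. So some $E_s$ always occurs, and $P_0(E_s)\ge1/N$ for some $s$.

For this $s$, we have $\log(dP_s/dP_0)=M-Q_s/2$, where $M=\sum_t(\mu^s_{i_t}-m_{i_t})\epsilon_t/\sigma^2$. Here $i_t$ is the $t$-th pulled arm and $\epsilon_t$ is its noise under $P_0$. Stop this martingale just before the first pull that would take the running value of $Q_s$ above $q_s$. The stopped martingale has variance at most $q_s$ and equals $M$ on $E_s$. By Chebyshev's inequality, $P_0(E_s\cap\{M\ge-\sqrt{2Nq_s}\})\ge1/(2N)$. Therefore
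\[
P_s(E_s)\ge\frac1{2N}\exp\Big(-\frac{q_s}2-\sqrt{2Nq_s}\Big).
\]
Some $s$ is selected for infinitely many $B$. On that instance, $\limsup_BB^{-1}\log\delta\ge-C\gamma_s^2/(2\sigma^2(N-1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Fix $m$ with $a=a(m)\ne1$, and let $f_i=\cmin(x_i\T\theta_*-v_i)$. The slope condition and $\mu_i\in h(I)$ give $|f_i|\le|\mu_i-\bar m_i|\le|\mu_i-m_i|$. Since $v_a\ge v_1$, we have $f_1-f_a\ge\gamma$.

Put $b=\sqrt{d+1}$. As $f_i$ is linear in $(x_i,v_i)$, \eqref{eq:kw} gives $\sum_i\pi_if_i^2\ge f_1^2/b^2$. By the Cauchy--Schwarz inequality,
\[
\sum_i\lambda_i(m)f_i^2\ge\frac{f_1^2/b+f_a^2}{b+1}\ge\frac{(f_1-f_a)^2}{(b+1)^2}\ge\frac{\gamma^2}D .
\]
So the rule is $D$-separating. The upper bound follows from Lemma~\ref{lem:track} and $\sqrt{d+1}+1+\sqrt2\le\sqrt d+3$.

For the lower bound, apply Lemma~\ref{lem:change} to the $d$ instances $\theta_*=\gamma e_s$, with $m=0$ and $C=1$.
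\end{proof}

\section{Unknown Mean Function Proofs}\label{app:unknown}

\begin{proof}[Proof of Lemma~\ref{lem:bins}]
Fix $m$ and let $a=a(m)$. Set $\eps=2\gamma_0/((L+1)\sqrt d)$. For $k=0,1,\dots$, bin $k$ consists of the arms with $k\eps\le m_a-m_i<(k+1)\eps$.

\emph{A design within the bins.} Let $E$ be the span of all differences $x_i-x_j$ of two arms in a common bin. For a distribution $q$ on a single bin, let $\bar x_q$ and $C_q$ be the mean and covariance of $x_i$ under $i\sim q$. We view $C_q$ as an operator on $E$. The convex hull of all these operators is compact and contains a positive definite one. Let
\[
\Sigma=\sum\nolimits_s\beta_sC_{q_s}
\]
maximize $\log\det$ over this hull, where $\beta$ is a probability vector, and let $\pi=\sum_s\beta_sq_s$. Differentiating along the segment from $\Sigma$ to $C_q$ gives $\tr(\Sigma^{-1}(C_q-\Sigma))\le0$. Thus every distribution $q$ on a single bin satisfies
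\begin{equation}\label{eq:within}
\sum\nolimits_iq_i\|x_i-\bar x_q\|^2_{\Sigma^{-1}}\le\dim E\le d .
\end{equation}
If $E=\{0\}$, we take any such mixture, and all norms on $E$ are zero.

\emph{Exposed arms.} Call arm $i$ \emph{exposed} if $\|x_i-z\|_{\Sigma^{-1}}>(1+1/L)\sqrt d$ for every $z$ in the convex hull of the other arms of its bin. An arm that is alone in its bin is exposed.

Each bin has at most $L$ exposed arms. Otherwise, let $q$ be uniform on $L+1$ of them. By \eqref{eq:within}, one of these has $\|x_i-\bar x_q\|_{\Sigma^{-1}}\le\sqrt d$. The average $z$ of the other $L$ satisfies $x_i-z=(1+1/L)(x_i-\bar x_q)$, so $i$ is not exposed, a contradiction.

\emph{The rule.} Define the weights
\[
w=\Big(\frac{L+1}{L-1}\Big)^2d\,\pi+\sum_{k\ge0}\ \sum_{i\text{ exposed in bin }k}\frac{2\gamma_1^2}{(\gamma_1+k\eps)^2}\,(e_i+e_a).
\]
The double sum has total mass at most
\[
4L\sum_{k\ge0}\frac{\gamma_1^2}{(\gamma_1+k\eps)^2}\le4L\Big(1+\frac{\gamma_1}\eps\Big)=4L+2L(L+1)\frac{\gamma_1}{\gamma_0}\sqrt d .
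\]
So $\|w\|_1\le D_1$, and we set $\lambda(m)=w/\|w\|_1$. Suppose that $a\ne1$ and write $r=\mu-m$. It remains to show that $\sum_iw_ir_i^2\ge\gamma^2$.

\emph{Case 1: arm $1$ is exposed.} Let $k$ be its bin. By \eqref{eq:model}, $r_1-r_a=(\mu_1-\mu_a)+(m_a-m_1)\ge\gamma+k\eps$. Since $\gamma\le\gamma_1$,
\[
\sum_iw_ir_i^2\ge\frac{2\gamma_1^2(r_1^2+r_a^2)}{(\gamma_1+k\eps)^2}\ge\frac{\gamma_1^2(\gamma+k\eps)^2}{(\gamma_1+k\eps)^2}\ge\gamma^2 .
\]

\emph{Case 2: arm $1$ is not exposed.} Define the seminorm $S(f)=(\sum_s\beta_s\mathrm{Var}_{q_s}f)^{1/2}$ on $\R^K$. Extending $\Sigma$ by zero on $E^\perp$, we have $S(u)^2=\vartheta\T\Sigma\vartheta$. Some convex combination $z$ of other arms in the bin of arm $1$ has $\|x_1-z\|_{\Sigma^{-1}}\le(1+1/L)\sqrt d$. By \eqref{eq:model} and Cauchy--Schwarz,
\[
\gamma\le(x_1-z)\T\vartheta\le(1+1/L)\sqrt d\,S(u).
\]
A variance is half the mean squared difference of two independent draws, so \eqref{eq:model} also gives $S(u)\le S(\mu)$. Within a bin, $m$ varies by at most $\eps$, so $S(m)\le\eps/2$. Therefore
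\[
\Big(\sum_i\pi_ir_i^2\Big)^{1/2}\ge S(r)\ge S(\mu)-S(m)\ge\frac{L\gamma-\gamma_0}{(L+1)\sqrt d}\ge\frac{L-1}{L+1}\cdot\frac\gamma{\sqrt d}.
\]
The first term of $w$ now gives $\sum_iw_ir_i^2\ge\gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $n=d-1$, $G=6L^3\sqrt d$, and $A=(L+3)/(L-1)\le2$. For $j=1,\dots,J$, set
\[
g_j=\gamma_-G^{j-1}\in[\gamma_-,\Gamma\gamma_-],\qquad s_j=\frac{g_j}{Ln}.
\]
For odd $j$, let $v_{1,j},\dots,v_{n,j}$ be the standard basis of $\R^n$. For even $j$, let them be the rows of the discrete Hartley matrix. This is the orthogonal matrix with entries $(\cos(2\pi ab/n)+\sin(2\pi ab/n))/\sqrt n$. Then $|v_{a,j+1}\T v_{b,j}|\le\sqrt{2/n}$ for all $a,b,j$.

\emph{Arms.} There is an arm $x_0=0$, with $m_0=0$, which forms layer $0$. Layer $j\ge1$ consists of the arms
\[
x_{a,j}=(m_{a,j},\,L^jv_{a,j})\in\R^d,\qquad m_{a,j}=-g_j/L-as_j,\qquad a=1,\dots,n .
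\]

\emph{Instances.} For $b\in\{1,\dots,n\}$ and $k\in\{1,\dots,J\}$, instance $(b,k)$ has $\theta_*=(1,\,Ag_kL^{-k}v_{b,k})$. Writing $\xi_i=x_i\T\theta_*$, we get $\xi_0=0$ and
\[
\xi_{a,j}=m_{a,j}+p_{a,j},\qquad p_{a,j}=Ag_kL^{j-k}\,v_{a,j}\T v_{b,k}.
\]
We assign the means $\mu_i=\xi_i$ in layers $j\le k$, and $\mu_i=m_i$ in layers $j>k$. The noise is $\mathcal N(0,\sigma^2)$.

\emph{These means come from a valid $h$.} We first claim that $|p_{a,j}|\le s_j/(2L)$ for $j>k$. Indeed,
\[
|p_{a,j}|\le\frac{2L}G\sqrt{\frac2n}\,g_j\le\frac{\sqrt2}3\cdot\frac{s_j}L\quad(j=k+1),\qquad
|p_{a,j}|\le2\Big(\frac LG\Big)^2g_j\le\frac{s_j}{18L^3}\quad(j\ge k+2).
\]
Fix $j>k$. The means in layer $j$ are $s_j$ apart and are at most $-g_j/L-s_j$. Every mean in a layer below $j$ is at least $-(2+A)g_{j-1}/L\ge-g_j/L$. So if $i\ne i'$ are two arms and the higher of their layers is $j>k$, then
\[
|\mu_i-\mu_{i'}|\ge s_j,\qquad|(\xi_i-\xi_{i'})-(\mu_i-\mu_{i'})|\le s_j/L .
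\]
For all other pairs, $\xi_i-\xi_{i'}=\mu_i-\mu_{i'}$. Hence the points $(\xi_i,\mu_i)$ have a piecewise linear interpolant $h$ with all slopes in $[\frac L{L+1},\frac L{L-1}]$.

\emph{The gap.} We have $\xi_{b,k}\ge(A-2/L)g_k$. Arms in layers below $k$ have $\xi_i\le Ag_k/L$, and all remaining arms have $\xi_i<0$. Thus $(b,k)$ is the unique best arm, and
\[
\dmin\ge\Big(A-\frac{2+A}L\Big)g_k=\frac{L+1}L\,g_k .
\]
So $\cmin=g_k/\dmin\le L/(L+1)$ is a valid slope bound, and it gives $\gamma=g_k$.

\emph{Information.} The mean of $x_0$ equals $m_0$ in every instance. For arm $(a,j)$, orthonormality gives
\[
\sum_{b,k}\frac{(\mu^{(b,k)}_{a,j}-m_{a,j})^2}{g_k^2}=A^2\sum_{k\ge j}L^{2(j-k)}\sum_b(v_{a,j}\T v_{b,k})^2\le\frac{A^2}{1-L^{-2}} .
\]
Lemma~\ref{lem:change} with $N=nJ$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Split $[\gamma_-,\Gamma\gamma_-]$ into $J$ intervals whose endpoints have ratio $\Gamma^{1/J}$, and average their rules from Lemma~\ref{lem:bins}. For every instance in the range, the average is $D$-separating with
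\[
D=J\left[\Big(\frac{L+1}{L-1}\Big)^2d+4L+2L(L+1)\Gamma^{1/J}\sqrt d\right].
\]
By Lemma~\ref{lem:track}, $D_*(d,\Gamma)\le(\sqrt D+\sqrt2)^2$.

Take $J=1+\lfloor2\log\Gamma/\log d\rfloor$, so that $\Gamma^{1/J}\le\sqrt d$. With $L=3$, we get $D\le32Jd$, which proves the upper bound in \eqref{eq:order}. If $\Gamma=d^\alpha$, then $J=1+\lfloor2\alpha\rfloor$ and $\Gamma^{1/J}=d^{\alpha/J}$, with $\alpha/J<1/2$. The choice $L=5+\lceil\log d\rceil$ gives $D=(1+o(1))Jd$.

\emph{Lower bounds.} For \eqref{eq:stair}, take $J=1+\lfloor2\alpha\rfloor$ and $L=5+\lceil\log d\rceil$. The condition $d^\alpha\ge(6L^3\sqrt d)^{J-1}$ is trivial if $J=1$. Otherwise it holds for large $d$, because $2\alpha$ is not an integer and so $\alpha>(J-1)/2$. Lemma~\ref{lem:levels} gives $D_*\ge(1-o(1))Jd$.

For \eqref{eq:order}, take $L=5$ and $J=1+\lfloor\log\Gamma/\log(750\sqrt d)\rfloor$. For $d\ge3$, we have $(d-1)J-1\ge dJ/3$ and $\log(750\sqrt d)\le7\log d$. Lemma~\ref{lem:levels} gives $D_*\ge0.08\,dJ$, which has the required order.
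\end{proof}

\section{Finite-Budget Proofs}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Note that $\eps\le\gamma\le R$. Let $P=\lceil\log_3(R/\eps)\rceil$, and for $l=0,\dots,P$ set
\[
g_l=3^l\eps,\qquad M_l=2\cdot4^l,\qquad b_l=\lceil1800\sigma^2(3l+8)/g_l^2\rceil .
\]
To \emph{measure} an arm at level $l$ is to average $b_l$ fresh pulls. The measurement is \emph{accurate} if its error is at most $g_l/30$. It is inaccurate with conditional probability at most $2e^{-3l-8}$. The \emph{spread} of a set of arms is the largest difference between two of their means. \textsc{Probe} has three steps.

\begin{enumerate}
\item Start with the set $S$ of all arms, and do the following for $l=P,\dots,0$. If $|S|>M_l$, truncate $S$ to its first $M_l$ arms in the ordering and record $(F,l_F)\gets(S,l)$, overwriting any earlier record. Then measure the arms of $S$ at level $l$, and keep those within $g_l/15$ of the largest measurement. At the end, vote for any remaining arm.
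\item If there is no record, return $y=0$. Otherwise, do the following for $l=l_F,\dots,1$. Measure the $M_l$ arms of $F$ at level $l$, sort them by their measurements, and cut the list into four consecutive blocks of size $M_{l-1}$. Replace $F$ by the block whose measurements have the smallest range. This leaves two arms $i$ and $j$.
\item Pull $i$ and $j$ another $\lceil32\sigma^2/\eps^2\rceil$ times each. If the two averages differ by at most $2\eps$, report the pair. Otherwise return $y=0$.
\end{enumerate}

The number of pulls is at most
\[
n_0=2\sum_{l=0}^PM_lb_l+2\lceil32\sigma^2/\eps^2\rceil=O(\sigma^2/\eps^2+4^P),
\]
because $\sum_l(4/9)^l(3l+8)$ converges. Also $4^P\le4(R/\eps)^{\log_34}\le4(R/\eps)^{4/3}$.

\emph{Proof of (i).} All measurements are accurate except with probability at most $\sum_l4M_le^{-3l-8}<0.004$. Assume that they are.

In Step 1, the spread of $S$ on entering level $l$ is at most $g_l$. This is true for $l=P$, and the arms kept at level $l$ have spread at most $4g_l/30\le g_l/3$. A measurement never removes arm $1$. The final spread is below $\gamma$. So by \eqref{eq:model}, the vote is $1$ unless arm $1$ is removed by a truncation.

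Suppose that it is removed in this way. From then on, all arms of $S$ precede arm $1$, and hence so do all arms of the last recorded set $F$. This set has spread at most $g_{l_F}$. If $F$ has spread at most $g_l$ in Step 2, then the chosen block has spread at most
\[
\tfrac14(g_l+g_l/15)+g_l/15=g_{l-1}.
\]
Therefore $|\mu_i-\mu_j|\le\eps$. In Step 3, the difference of the two averages deviates from its mean by $s\eps$ or more in a given direction with probability at most $e^{-8s^2}$. So the pair is reported except with probability at most $2e^{-8}<0.001$.

\emph{Proof of (ii).} Condition on any pair that reaches Step 3, and let $\tau=|\mu_i-\mu_j|/\eps$. It is reported with probability at most $\exp(-8(\tau-2)_+^2)$, and then $|y\T\vartheta|\le\tau\eps$ by \eqref{eq:model}. Since $\max_{\tau\ge0}\{\tau^2-8(\tau-2)_+^2\}=32/7$, the expectation is at most $1+e^{32/7}\le e^5$.
\end{proof}

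\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Lambda=d\log(26dR^2/\eps^2)$. We have $n_0=O(H)$ and $\Lambda=O(d\log(2dR/\gamma))$, with universal constants. It suffices to show that $\delta\le2e^{-T/8}$ whenever $T\ge24\Lambda$. We bound the number of rounds of three kinds, using $1/(1-\rho)\le25d$.

\emph{(a) The event in Lemma~\ref{lem:probe}(i) fails.} The number $X$ of these rounds satisfies $\E e^{2X}\le(1+(e^2-1)/100)^T\le e^{T/8}$. So $X<T/8$ except with probability at most $e^{-T/8}$.

\emph{(b) $\vartheta\T W_t\vartheta>\gamma^2$.} By Lemma~\ref{lem:probe}(ii) and Markov's inequality, $\sum_t(y_t\T\vartheta)^2\le6T\eps^2$ except with probability at most $e^{-T}$. By \eqref{eq:model}, $\vartheta\T W_1\vartheta\le\eps^2$. On this event,
\[
\sum_{t=1}^T\vartheta\T W_t\vartheta\le\frac{\eps^2+6T\eps^2}{1-\rho}\le175\,dT\eps^2<\frac{T\gamma^2}8 ,
\]
so there are fewer than $T/8$ such rounds.

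\emph{(c) $\|y_t\|_{W_t^{-1}}\ge1$.} The determinant lemma and $d\log\rho\ge-1/24$ give
\[
\log\det W_{t+1}-\log\det W_t\ge-\tfrac1{24}+\log\big(1+\|y_t\|^2_{W_t^{-1}}\big).
\]
By \eqref{eq:kw}, $\|y_t\|^2_{W_1^{-1}}\le dR^2/\eps^2$. Hence $\tr(W_1^{-1}W_{T+1})\le d+25d^2R^2/\eps^2\le26d^2R^2/\eps^2$, and the AM--GM inequality gives $\log\det(W_1^{-1}W_{T+1})\le\Lambda$. The number of these rounds is therefore at most $(T/24+\Lambda)/\log2<T/8$.

Now take a round of none of the three kinds. For every $j\ne1$,
\[
\gamma\le(x_1-x_j)\T\vartheta\le\|x_1-x_j\|_{W_t^{-1}}\|\vartheta\|_{W_t}\le\gamma\|x_1-x_j\|_{W_t^{-1}} ,
\]
so $\iota_t(1)\ge1$. If $v_t\ne1$, then a pair $(i,j)$ was reported with $i$ ahead of arm $1$. This gives $\|y_t\|_{W_t^{-1}}\ge\iota_t(i)\ge\iota_t(1)\ge1$, a contradiction. So with probability at least $1-2e^{-T/8}$, more than $5T/8$ of the votes go to arm $1$.
\end{proof}

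\begin{proof}[Proof of Corollary~\ref{cor:free}]
For $j=1,\dots,J$, run \CS{} with the guess $R2^{-j}$ in place of $\gamma$ and with budget $\lfloor B/(2J)\rfloor$. A run with no rounds returns an arbitrary arm. Pull each of the $J$ outputs another $\lfloor B/(2J)\rfloor$ times, and return the one with the best average.

The budget condition gives $2^J\ge B\ge R/\gamma$, so some guess lies in $[\gamma/2,\gamma]$. For this guess, $H\le8\sigma^2d/\gamma^2$, and Theorem~\ref{thm:finite} applies when $C$ is large enough. If this run returns arm $1$, the final comparison fails with probability at most $J\exp(-\lfloor B/(2J)\rfloor\gamma^2/(4\sigma^2))$. Adding the two error bounds proves the claim.
\end{proof}

\section{The GLM Bound of \GSE{} at Small Budgets}\label{app:gse}

We show that \eqref{eq:gse}, with $\eta=2$, fails for a smooth mean function. In its first stage, \GSE{} spends $\lfloor B/\lceil\log_2K\rceil\rfloor$ pulls on a G-optimal design. It solves $\sum_t(Y_t-h(X_t\T\hat\theta))X_t=0$, where $X_t$ and $Y_t$ are the pulled features and their rewards. It then discards the worse half of the arms under $\hat\theta$.

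Let $\phi(y)=y-\frac12\log((1+e^y)/2)$ and $h=\phi^{-1}$. Then $1<h'<2$ on $\R$, so we may take $\cmin=1$. Let the noise be $\epsilon\sim\mathcal N(0,1)$. Since $\phi$ is strictly concave and $\phi(0)=0$, we have $\E\phi(\epsilon)<0$. By continuity, we can fix $\tau>0$ such that $b=\E\phi(h(\tau)+\epsilon)<0$.

Take the arms $e_1,\dots,e_d$ and $x_0=\mathbf 1/(2\sqrt d)$, with $\theta_*=\tau\mathbf 1$ and $B=d\lceil\log_2K\rceil$. For $d>4$, the best arm is $x_0$ and $\dmin=\tau(\sqrt d/2-1)$. Any design that uses $x_0$ has $\tr V<1$, and hence $\det V<d^{-d}$. So the unique G-optimal design is uniform on $e_1,\dots,e_d$.

The first stage therefore pulls each $e_i$ once. The estimates $\hat\theta_i=\phi(h(\tau)+\epsilon_i)$ are i.i.d.\ and sub-Gaussian, with mean $b<0$. As $d\to\infty$,
\[
x_0\T\hat\theta=b\sqrt d/2+O_P(1),\qquad\max_i|\hat\theta_i|=O_P(\sqrt{\log d}).
\]
With probability tending to one, the best arm is ranked last and discarded, so $\delta\to1$. The right side of \eqref{eq:gse} is at most $4\log_2(d+1)\exp(-\dmin^2/8)$, which tends to zero. Measuring the gap after $h$ only makes that bound smaller. The example is unchanged if $B$ and $\sigma^2$ are multiplied by a common integer, so the failure is not caused by rounding.

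\end{document}
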